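\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Near-Optimality of Linear Observers with Laplace Noise for Differentially Private Consensus under Solid Convex Adjacency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Private consensus protocols usually transmit the output of a linear observer plus Laplace noise. We bound how much any other protocol can gain over this architecture. The agents are linear, possibly time-varying and of order $n$, with Gaussian initial states and measurement noise and no process noise. They share no secrets, their links follow a deterministic schedule, and an eavesdropper hears every message. The protected output deviations form a solid convex set. For $\epsilon\le1$, we prove that every causal $\epsilon$-differentially private protocol with square-integrable inputs is matched by an $\epsilon$-differentially private linear protocol built on Laplace observers of order $\mathcal O(n\log(n+1))$. The root mean square tracking error and input of every agent, at all times, increase by at most a factor $\mathcal O(n^2\log(n+1))$. This factor is independent of the horizon, the system matrices and the network. We then determine when exact average consensus can hide output deviations bounded by a nonincreasing envelope $h(k)$ starting at time zero. For identical, time-invariant, noise-free, stabilizable and detectable agents on a connected graph, the necessary and sufficient condition is $h(k)\to0$ for neutrally stable agents, $\sum h(k)/(k+1)<\infty$ for polynomially unstable agents, and $\sum h(k)<\infty$ for exponentially unstable agents.
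\end{abstract}

\section{Introduction}
The members of a multi-agent system (MAS) reach consensus by reporting what they measure. These reports can also reveal a vehicle's detour or a change in a generator's load. Differential privacy \cite{DMNS} limits this disclosure by requiring that adjacent data produce almost the same distribution of messages.

Zong, Wang, Wang and Zhang \cite{Zong} studied general linear agents whose states are not measured and whose whole output trajectories are private. Two trajectories are adjacent when their difference lies under an envelope $h(k)$. Each agent runs a linear observer and transmits its estimate with Laplace noise. They gave sufficient conditions for consensus and privacy, and showed that $h$ need not decay exponentially.

Sufficient conditions for one architecture leave two questions open. The first is whether the architecture is the right one. Agents could instead use nonlinear filters, noise that is correlated over time or adapted to the data, event triggers, or replies that depend on what their neighbors have said. Several of these are proposed as future work in \cite{Zong}. The second question is which envelopes can be protected by any protocol at all.

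This article answers the first question up to a factor that, for $\epsilon\le1$, depends only on the order of one agent. The answer holds for agents without process noise and for solid convex sets of deviations, which include every envelope with a fixed starting time. Since the factor does not grow with time, it yields an exact answer to the second question for average consensus.

\subsection{State of the Art}
Private consensus was first studied for the initial states of integrators \cite{HMD}. In that setting exact average consensus is impossible, and a single perturbation is optimal within a family of linear Laplace algorithms \cite{Nozari}. Later work treats growing noise \cite{WKZ}, time-varying reference signals \cite{YWang} and communication delays \cite{Delay}. Placing linear filters before and after the noise is due to Le Ny and Pappas \cite{LeNyPappas}, and observers under geometrically decaying adjacency appear in \cite{LeNy}.

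Several optimality results are known. Laplace noise minimizes entropy in a class of noise-adding feedback mechanisms \cite{Entropy}. It is also optimal for a single identity query \cite{KHP,FMM}. Hardt and Talwar \cite{HT} treat one batch of linear queries by convex geometry. The result closest to ours is that of Chaudhuri, Miagkov and Courtade \cite{CMC}. They show that a weighted sum plus Laplace noise estimates a scalar mean optimally up to a constant, when the privacy level of every sample is prescribed and one estimate is released.

Consensus adds three difficulties. First, an envelope constrains infinitely many samples jointly, and a general protocol does not assign privacy levels to individual samples. Second, estimates of a vector are needed at all times. The standard tree method for repeated release \cite{DNPR,CSS} loses powers of $\log k$, and for counting this loss is unavoidable \cite{HL}. Such a loss would be enough to obscure the thresholds found below. Third, the agents interact, and the quantity to be controlled is their physical state. Table~\ref{tab} summarizes the comparison.

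\begin{table*}[t]
\centering
\caption{Related results on Laplace mechanisms.}\label{tab}
\begin{tabular}{lllll}
\hline
Reference & Model & Private data & Releases & Optimality\\
\hline
\cite{Nozari} & integrator network & initial states & all times & within a linear Laplace family\\
\cite{KHP,FMM} & identity query & queried value & one & exact\\
\cite{CMC} & scalar mean & samples with given levels & one & all mechanisms, constant factor\\
\cite{Zong} & linear MAS & outputs, envelope & all times & not addressed\\
This paper & time-varying linear MAS & outputs, solid convex set & all times & all causal protocols, factor $\kappa(n,\epsilon)$\\
\hline
\end{tabular}
\end{table*}

\subsection{Contributions}
The following results hold in the model of Section~\ref{s2}.
\begin{itemize}
\item Every private protocol is subject to a deterministic budget for each output sample. One budget limits its accuracy at all times and in all directions (Theorem~\ref{th1}).
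\item Every budget is realized by a linear observer with Laplace noise that uses each sample in $\mathcal O(n\log(n+1))$ releases over the infinite horizon (Theorem~\ref{th2}).
\item Every private protocol with square-integrable inputs is matched by a linear protocol built on these observers. The comparison holds simultaneously for all quadratic tracking and input costs of all agents, with a factor depending only on $n$ and $\epsilon$ (Theorem~\ref{th3}). This is the main result.
\item For identical, time-invariant, noise-free and stabilizable agents on a connected graph, private exact average consensus is equivalent to a weighted $\ell^1$ observability condition (Theorem~\ref{th4}). For detectable agents and nonincreasing envelopes, this gives sharp thresholds and characterizes the attainable rates among those with a doubling property (Theorem~\ref{th5}).
\end{itemize}

\subsection{Outline and Notations}
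Section~\ref{s2} formulates the problem, and Section~\ref{s3} proves the main result. Section~\ref{s4} treats exact convergence, Section~\ref{s5} gives examples, and Section~\ref{s6} lists open questions.

Notations: $\|\cdot\|$ is the Euclidean norm, $\|\xi\|_W^2=\xi\T W\xi$, and $\rho(A)$ is the spectral radius. Absolute values and inequalities of sequences are entrywise. $\operatorname{Lap}(b)$ has density $e^{-|t|/b}/(2b)$, and $\operatorname{sat}$ is the projection onto $[-1,1]$. We write $f\lesssim g$ if $f\le cg$ for a constant $c$ independent of time and of the vectors involved, and $f\asymp g$ if also $g\lesssim f$. Given $\epsilon>0$, put
\begin{equation}\label{const}
\begin{aligned}
\beta&=\max\{1,\epsilon\}, & U&=1+3n\log_2(1+36n^2),\\
\delta&=e^{-1-\beta}/4, & \kappa&=343\,\beta e^{\beta/2}nU.
\end{aligned}
\end{equation}
The constants are not optimized. All maps are measurable, and seeds and messages take values in standard Borel spaces.

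\section{Preliminaries and Problem Formulation}\label{s2}
Consider $N$ agents
\begin{equation}\label{sys}
\begin{aligned}
x_i(k+1)&=A_i(k)x_i(k)+B_i(k)u_i(k),\\
y_i(k)&=C_i(k)x_i(k)+\sigma_i(k)\nu_i(k),\quad k\ge0,
\end{aligned}
\end{equation}
where $x_i(k)\in\R^n$ and $y_i(k)\in\R^q$. The matrices are known, and $\sigma_i(k)$ is diagonal and may be zero. Write $X_i=x_i(0)$ and $\Phi_i(k)=A_i(k-1)\cdots A_i(0)$.

\begin{assumption}\label{as}
The vectors $X_i\sim\mathcal N(0,\Sigma_i)$, with $\Sigma_i\succ0$, and $\nu_i(k)\sim\mathcal N(0,I_q)$ are mutually independent.
\end{assumption}

Agent $i$ can compute its forced response from $f_i(0)=0$ and $f_i(k+1)=A_i(k)f_i(k)+B_i(k)u_i(k)$. Observing $y_i$ is therefore equivalent to observing the \emph{free output}
\begin{equation}\label{free}
\begin{aligned}
z_i(k)&=y_i(k)-C_i(k)f_i(k)\\
&=C_i(k)\Phi_i(k)X_i+\sigma_i(k)\nu_i(k).
\end{aligned}
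\end{equation}
Adding a deviation $d$ to the output in \eqref{sys} changes $z_i$ to $z_i+d$, whatever the controller does.

A message sent by Agent $i$ at time $s$ reaches Agent $j$ at a prescribed time after $s$, or never. This schedule is deterministic and known. It may contain directed links, switching, delays and losses. Let $t_{ij}(k)$ be the latest time at which Agent $i$ can send a message that reaches Agent $j$ by time $k$, possibly through relays. Put $t_{ij}(k)=-1$ if there is no such time, and $t_{jj}(k)=k$.

\begin{definition}[Protocol]
Each agent has a random seed, independent of everything else. Its message and its input at time $k$ are arbitrary functions of its seed, its free outputs up to time $k$, and the messages it has received. The protocol is \emph{message-driven} if each $u_i(k)$ depends only on the messages that Agent $i$ has sent or received by time $k$.
\end{definition}

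Message size is not restricted. The collection of all messages is the \emph{transcript}.

\begin{definition}[Adjacent]
A \emph{deviation set} $\D$ is a convex set of output sequences that contains a positive multiple of every coordinate vector and is \emph{solid}: if $d\in\D$ and $|d'|\le|d|$, then $d'\in\D$. Given deviation sets $\D_1,\dots,\D_N$, the data $z=(z_1,\dots,z_N)$ and $z'$ are adjacent if they differ for only one agent $i$, and $z_i-z_i'\in\D_i$.
\end{definition}

Examples are the $\ell^p$ balls, $1\le p\le\infty$, and the envelopes
\begin{equation}\label{env}
\D_h=\{d:\|d(k)\|_1\le mh(k)\text{ for all }k\ge0\},
\end{equation}
where $m>0$ and $h(k)>0$. The set \eqref{env} is the adjacency of \cite{Zong} with onset $k_0=0$. For a general onset, $d(k)=0$ before $k_0$ and $\|d(k)\|_1\le mh(k-k_0)$ afterwards. The union over all $k_0$ need not be convex, but its convex hull is a deviation set.

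\begin{definition}[$\epsilon$-differential privacy]\label{dp}
A protocol is $\epsilon$-differentially private ($\epsilon$-DP) if the laws of the transcript satisfy $\mathbb P_z(O)\le e^\epsilon\mathbb P_{z'}(O)$ for all adjacent sequences $z,z'$ and all measurable $O$.
\end{definition}

The \emph{tracking error} of Agent $j$ is its deviation from the average free motion:
\begin{equation}\label{err}
e_j(k)=x_j(k)-\frac1N\sum_{i=1}^N\Phi_i(k)X_i .
\end{equation}

\begin{remark}
Agreement alone is too weak a goal when inputs are unrestricted. Stabilizable and detectable agents can each steer to zero without sending anything. We therefore use \eqref{err} for general protocols, and also consider the disagreement $x_i-x_j$ for message-driven ones.
\end{remark}

\begin{definition}[Laplace protocol]
A \emph{Laplace observer} produces \emph{releases} at predetermined times. Each release is a fixed linear combination of the agent's past and present free outputs, plus independent Laplace noise. Its \emph{order} is the number of scalar registers that hold the partial sums, in addition to $f_i$. In a \emph{Laplace protocol}, each agent runs such an observer, transmits the releases it knows, and applies inputs that are linear in these releases and its own free outputs.
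\end{definition}

In a Laplace protocol, Agent $j$ knows at time $k$ all releases made by Agent $i$ up to time $t_{ij}(k)$.

\section{Differentially private consensus based on the Laplace observer}\label{s3}
The first two subsections concern one agent, whose index is dropped. Number its scalar samples $l=1,2,\dots$ in order of time, so that \eqref{free} becomes
\[
z_l=c_l\T X+\sigma_l\nu_l .
\]
A \emph{budget} is a sequence $v_l\ge0$, and its \emph{cost} is $\sup_{d\in\D}\sum_lv_l|d_l|$. For a finite set $I$ of samples, let $\mathcal T_I$ consist of the weight sequences $\tau$ supported on $I$ with
\[
|\tau_l|\le v_l,\qquad\sum_l\sigma_l^2\tau_l^2\le1 .
\]
Define
\begin{equation}\label{S}
g(\tau)=\sum_l\tau_lc_l,\qquad S_I(\xi)=\max_{\tau\in\mathcal T_I}g(\tau)\T\xi .
\end{equation}
We write $S_k$ when $I$ consists of all samples up to time $k$. Without measurement noise, $S_I(\xi)=\sum_{l\in I}v_l|c_l\T\xi|$, an $\ell^1$ analogue of the observability Gramian.

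\subsection{Differential privacy}
The first theorem limits what can be learned from the transcript of any private protocol.

\begin{theorem}\label{th1}
Under Assumption~\ref{as}, fix an $\epsilon$-DP protocol and an agent. There is a budget $v$ of cost at most $\epsilon$ with the following property. For any $k\ge0$, $a\in\R^n$ and $r>0$, if a possibly randomized function $\hat a$ of the transcript up to time $k$ satisfies
\begin{equation}\label{acc}
\mathbb P\{|a\T X-\hat a|>r\}\le\delta,
\end{equation}
then
\begin{equation}\label{lower}
|a\T\xi|\le10\beta r\bigl(\|\xi\|_{\Sigma^{-1}}+S_k(\xi)\bigr)\quad\text{for all }\xi\in\R^n .
\end{equation}
\end{theorem}

\begin{proof}
By a change of coordinates, assume $\Sigma=I$. Then $\omega=(X,\nu)$ has independent standard normal entries, and $z=H\omega$ for a linear map $H$. Identify $a$ with $(a,0)$. Averaging over all seeds and the other agents' data gives an $\epsilon$-DP kernel from $z$ to the transcript. It is causal: the law of the transcript up to time $k$ depends only on $z$ up to time $k$.

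A \emph{test} consists of $(k,a,r,\hat a)$ satisfying \eqref{acc} and a finitely supported direction $\zeta$ in the space of $\omega$. Its \emph{gain} is $w=a\T\zeta/r$. Its \emph{deviation} $d$ equals $H\zeta$ up to time $k$ and is zero afterwards. We claim that any $J$ tests with nonnegative gains and
\begin{equation}\label{norm}
\sum_j|d_j|\in\D,\qquad\sum_j\|\zeta_j\|\le\frac{\epsilon}{4\beta}
\end{equation}
satisfy
\begin{equation}\label{claim}
\sum_jw_j\le\frac{5\epsilon}2 .
\end{equation}

\emph{Step 1: a causal change of variables.}
Order the tests so that $k_1\le\dots\le k_J$. Only finitely many entries of $\omega$ are involved; let $\varphi$ be their density. Round the estimators to a fine grid and enlarge the $r_j$ by an arbitrarily small amount. It thus suffices to prove \eqref{claim} when the vector $o=(o_1,\dots,o_J)$ of estimates takes countably many values and $\mathbb P\{|a_j\T\omega-o_j|\ge r_j\}\le\delta$. Let $P(o\mid z)$ be its probability mass function given the data. This function satisfies the privacy inequality pointwise, and its marginal $P(o_{\le j}\mid z)$ depends only on $z$ up to time $k_j$.

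Put $\omega_{J+1}=\omega$ and, for $j=J,\dots,1$,
\[
\omega_j=\omega_{j+1}+s_j\zeta_j,\qquad
s_j=\operatorname{sat}\Bigl(\frac{a_j\T\omega_{j+1}-o_j}{r_j}\Bigr).
\]
For fixed $o_j$, the map $\omega_{j+1}\mapsto\omega_j$ is an increasing bijection on each line parallel to $\zeta_j$. It is therefore a piecewise affine bijection, with Jacobian
\[
\Delta_j=1+w_j\mathbf 1\{|a_j\T\omega_{j+1}-o_j|<r_j\}
\]
almost everywhere.

Fix $1\le i\le J+1$ and put $z^i=H\omega+\sum_{j\ge i}s_jd_j$. By \eqref{norm} and solidity, $z^i$ is adjacent to $H\omega$. For $i\le J$, it equals $H\omega_i$ up to time $k_i$, and it equals $H\omega_j$ on $(k_{j-1},k_j]$ for $j>i$.

Now take $(\omega_i,o)$ as the independent variables. Inverting the maps above expresses $\omega_j$ through $\omega_i$ and $o_i,\dots,o_{j-1}$. Hence $z^i$ up to time $k_j$ does not depend on $o_j,\dots,o_J$. Summing successively over $o_J,o_{J-1},\dots,o_i$ and using causality gives
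\begin{equation}\label{mass}
\sum_{o_i,\dots,o_J}P(o\mid z^i)=P(o_{<i}\mid H\omega_i).
\end{equation}
This is trivially true for $i=J+1$ as well.

Let $G=\sum_j|\zeta_j\T\omega|+\frac12(\sum_j\|\zeta_j\|)^2$. Then $e^{-G}\varphi(\omega)\le\varphi(\omega_i)$, and privacy gives $P(o\mid H\omega)\le e^\epsilon P(o\mid z^i)$. For any function $F\ge0$, the substitution $\omega\mapsto\omega_i$ and \eqref{mass} yield
\begin{equation}\label{key}
\begin{aligned}
E\Bigl[F(\omega_i,o_{<i})\,&e^{-G}\prod_{j\ge i}\Delta_j\Bigr]\\
&\le e^\epsilon\sum_o\int F(\omega_i,o_{<i})\varphi(\omega_i)P(o\mid z^i)\,d\omega_i\\
&=e^\epsilon\,EF(\omega,o_{<i}).
\end{aligned}
\end{equation}

\emph{Step 2: proof of the claim.}
Put $b=\epsilon/(4\beta)\le1/4$. Then $EG\le\sqrt{2/\pi}\,b+b^2/2\le b$, so $\mathbb P\{G>1\}\le1/4$. Apply \eqref{key} with $i=j+1$ and with $F$ the indicator that estimate $j$ errs by at least $r_j$. Since every Jacobian is at least one,
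\[
\mathbb P\{|a_j\T\omega_{j+1}-o_j|\ge r_j\}\le\tfrac14+e^{1+\epsilon}\delta\le\tfrac12 .
\]
Thus $E\ln\Delta_j\ge\frac12\ln(1+w_j)$. Next apply \eqref{key} with $i=1$ and $F=1$. Jensen's inequality gives $\sum_jE\ln\Delta_j\le\epsilon+EG\le5\epsilon/4$, and so
\[
\sum_j\ln(1+w_j)\le5\epsilon/2 .
\]
Replace each test by $M$ copies with direction $\zeta_j/M$. This preserves \eqref{norm}, and letting $M\to\infty$ proves \eqref{claim}.

\emph{Step 3: construction of the budget.}
The gauge $\|d\|_\D=\inf\{t>0:d\in t\D\}$ is a finite seminorm on the finitely supported sequences, and is monotone in $|d|$. For a test, put $\alpha=\frac25w-4\beta\|\zeta\|$. Given any finite family of tests, discard those with negative gain and divide the directions by any number larger than $\|\sum_j|d_j|\|_\D+4\beta\epsilon^{-1}\sum_j\|\zeta_j\|$. Then \eqref{norm} holds, and \eqref{claim} shows that the original family satisfies
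\begin{equation}\label{hom}
\sum_j\alpha_j\le\epsilon\Bigl\|\sum_j|d_j|\Bigr\|_\D .
\end{equation}
For finitely supported $d$, define
\[
\Gamma(d)=\inf\Bigl\{\epsilon\Bigl\|d+\sum_j|d_j|\Bigr\|_\D-\sum_j\alpha_j\Bigr\},
\]
where the infimum is over finite, possibly empty, families of tests. By \eqref{hom}, $|\Gamma(d)|\le\epsilon\|d\|_\D$. Families can be joined and rescaled, so $\Gamma$ is sublinear. The Hahn--Banach theorem gives a sequence $v$ with $\sum_lv_ld_l\le\Gamma(d)$ for all such $d$.

For the deviation $d$ of a single test, $\Gamma(-|d|)\le-\alpha$, and hence $\alpha\le\sum_lv_l|d_l|$. This remains true when $v$ is replaced by $|v|$. By solidity, truncation and $\Gamma\le\epsilon\|\cdot\|_\D$, the resulting budget has cost at most $\epsilon$.

Finally, take $\zeta=(\xi,\zeta')$. The inequality $\alpha\le\sum_lv_l|d_l|$ implies
\[
\frac{a\T\xi}{10\beta r}\le\|\xi\|+\|\zeta'\|+\max_{|\tau|\le v}\sum_l\tau_l(c_l\T\xi+\sigma_l\zeta'_l),
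\]
where $l$ runs over the samples up to time $k$. Take the infimum over $\zeta'$, and exchange it with the maximum by the minimax theorem. The infimum of $\|\zeta'\|+\sum_l\tau_l\sigma_l\zeta'_l$ is $0$ if $\sum_l\sigma_l^2\tau_l^2\le1$, and $-\infty$ otherwise. The right side becomes $\|\xi\|+S_k(\xi)$. Applying this to $\pm\xi$ proves \eqref{lower}.
\end{proof}

\begin{remark}
For one estimator, shifting the prior is the idea behind the van Trees inequality \cite{GL}, and it is related to score attacks \cite{CWZ}. Here the estimates themselves choose the shifts. Causality, through \eqref{mass}, allows all these shifts to be charged to a single use of the privacy inequality. No smoothness of the protocol is needed.
\end{remark}

\subsection{Observer design}
We now construct an observer that attains \eqref{lower} at all times, up to a factor. Each sample can be reused only a bounded number of times, although the precision may grow at unrelated speeds in different directions. For $W\succ0$, define the \emph{radius} of a set of samples by
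\[
R_W(I)=\max_{\tau\in\mathcal T_I}\|g(\tau)\|_{W^{-1}}=\max_{\xi\ne0}\frac{S_I(\xi)}{\|\xi\|_W}.
\]
It is subadditive in $I$ and nonincreasing in $W$.

To \emph{release} $\tau$ means to transmit
\begin{equation}\label{rel}
\theta=\sum_l\tau_lz_l+\eta,\qquad\eta\sim\operatorname{Lap}(U),
\end{equation}
and to replace $W$ by $W+g(\tau)g(\tau)\T$. Start with $W=\Sigma^{-1}$, and do the following at each sample $t=1,2,\dots$
\begin{enumerate}
\item[(a)] If $R_W(\{t\})>1$, release a $\tau\in\mathcal T_{\{t\}}$ attaining this radius.
\item[(b)] While $[1,t]$ contains disjoint intervals $I_1<\dots<I_{3n}$, each of radius at least one, choose $\tau^b\in\mathcal T_{I_b}$ so that $g_b=g(\tau^b)$ has $\|g_b\|_{W^{-1}}=1$. Release one $\tau^b$ for which
\begin{equation}\label{pick}
1+g_b\T\Bigl(W+\sum_{a<b}g_ag_a\T\Bigr)^{-1}g_b\le4^{1/3}.
\end{equation}
\end{enumerate}
These choices depend only on the model and the budget, so the table of weights and release times is fixed in advance. A release made at sample $t$ from an interval $I$ is \emph{open} at sample $s$ if $\min I\le s\le t$.

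Index the releases by $j$, with weights $\tau_j$, vectors $g_j=g(\tau_j)$ and values $\theta_j$. Summing over the releases up to time $k$, put
\begin{equation}\label{est}
W_k=\Sigma^{-1}+\sum_jg_jg_j\T,\qquad\hat X(k)=W_k^{-1}\sum_jg_j\theta_j .
\end{equation}

\begin{theorem}\label{th2}
Let $v$ be a budget of cost at most $\epsilon$. The construction is well defined, and at most $U$ releases are open at any sample. It gives an $\epsilon$-DP Laplace observer of order at most $U$. For all $k$ and $\xi$,
\begin{equation}\label{dom}
\|\xi\|_{\Sigma^{-1}}+S_k(\xi)\le6n\|\xi\|_{W_k}.
\end{equation}
Under Assumption~\ref{as}, for all $k$ and $a$,
\begin{equation}\label{upper}
E|a\T(\hat X(k)-X)|^2\le3U^2a\T W_k^{-1}a .
\end{equation}
\end{theorem}

\begin{proof}
The product over $b$ of the left sides of \eqref{pick} is $\det(W+\sum_bg_bg_b\T)/\det W$. This is the determinant of an $n\times n$ positive definite matrix of trace $4n$, so it is at most $4^n$. One of the $3n$ factors is therefore at most $4^{1/3}$, as step (b) requires.

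We show by induction that the loop at sample $t$ terminates with
\begin{equation}\label{inv}
R_W([1,t])\le6n-1 .
\end{equation}
This is trivial for $t=0$. Suppose it holds for $t=s-1$, and let $W^-$ be the matrix just after step (a) at sample $s$. The set $g(\mathcal T_{\{s\}})$ is a segment $[-g,g]$, and $g\T(W+gg\T)^{-1}g<1$. Hence $R_{W^-}(\{s\})\le1$ and $R_{W^-}([1,s])\le6n$. Put $Q=36n^2W^-$ and
\[
\Psi(W)=\log_2\det(W+Q)-\log_2\det W\ge0 .
\]
Then $\Psi(W^-)=n\log_2(1+36n^2)$. A release with vector $g$ changes $\Psi$ by
\begin{equation}\label{drop}
\log_2\frac{1+g\T(W+Q)^{-1}g}{1+g\T W^{-1}g}\le0 .
\end{equation}

Consider any later release of type (b) with $\min I_b\le s$. The earlier intervals $I_a$, $a<b$, of that iteration are disjoint subsets of $[1,s]$. So $\sum_{a<b}\lambda_a\tau^a\in\mathcal T_{[1,s]}$ whenever $\sum_a\lambda_a^2\le1$. It follows that
\[
\sum_{a<b}(g_a\T\xi)^2\le S_{[1,s]}(\xi)^2\le\xi\T Q\xi\quad\text{for all }\xi .
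\]
By \eqref{pick}, the numerator in \eqref{drop} is at most $4^{1/3}$, while the denominator is $2$. Each such release lowers $\Psi$ by at least $1/3$. Their total number, at sample $s$ and at all later samples, is thus at most $3n\log_2(1+36n^2)=U-1$.

In particular, the loop at sample $s$ terminates. At that point, cut $[1,s]$ from the left into minimal intervals of radius at least one, leaving a remainder of radius less than one. Single samples have radius at most one, so each minimal interval has radius at most two. There are at most $3n-1$ of them. This proves \eqref{inv}, and \eqref{dom} follows because $W_k\succeq\Sigma^{-1}$.

Counting also step (a), at most $U$ releases are open at $s$. A release needs a register only while it is open, so the order is at most $U$. Each sample also has nonzero weight in at most $U$ releases. A deviation $d\in\D$ therefore changes the joint log-density of any finite set of releases by at most
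\begin{equation}\label{loss}
\frac1U\sum_j\sum_l|\tau_{jl}||d_l|\le\sum_lv_l|d_l|\le\epsilon .
\end{equation}
A monotone class argument extends the privacy inequality to the infinite sequence.

Finally, write $\theta_j=g_j\T X+\vartheta_j$. For any finitely many coefficients $\lambda_j$, the Cauchy--Schwarz inequality gives
\[
\sum_l\sigma_l^2\Bigl(\sum_j\lambda_j\tau_{jl}\Bigr)^2\le U\sum_j\lambda_j^2\sum_l\sigma_l^2\tau_{jl}^2\le U\|\lambda\|^2 .
\]
Adding the Laplace variance, $E(\sum_j\lambda_j\vartheta_j)^2\le3U^2\|\lambda\|^2$. Moreover,
\begin{equation}\label{errid}
\hat X(k)-X=W_k^{-1}\Bigl(-\Sigma^{-1}X+\sum_jg_j\vartheta_j\Bigr).
\end{equation}
The vector in parentheses has covariance at most $\Sigma^{-1}+3U^2\sum_jg_jg_j\T\preceq3U^2W_k$, which proves \eqref{upper}.
\end{proof}

\begin{remark}
Determinant potentials are familiar from barycentric spanners \cite{AK} and linear bandits \cite{APS}, where they bound the total number of updates. Here that total may be infinite. Rule \eqref{pick} selects a release that also makes all earlier intervals less relevant, which bounds the reuse of each sample.
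\end{remark}

\begin{remark}\label{conv}
In \cite{Zong}, the measured output $y$ is treated as the free argument of the mechanism. A message-driven Laplace protocol built on \eqref{rel} is $\epsilon$-DP in that sense too. A fixed transcript fixes the forced response, so $y-y'=z-z'$ and \eqref{loss} is unchanged. Our lower bounds refer to the closed-loop notion in Definition~\ref{dp}.
\end{remark}

\subsection{Differentially private consensus}
Two lemmas carry the comparison from estimation to the controlled network. Let $\chi_i$ consist of $X_i$, $\nu_i$ and the seed of Agent $i$. Let $\Theta_s$ be the $\sigma$-algebra of all messages sent up to time $s$, with $\Theta_{-1}$ trivial. Put $\mathcal G_{i,s}=\Theta_s\vee\sigma(\chi_l:l\ne i)$. The first lemma is the rectangle property of communication protocols \cite{KN}.

\begin{lemma}\label{rect}
Under Assumption~\ref{as}, $\chi_1,\dots,\chi_N$ are conditionally independent given $\Theta_s$. For $j\ne i$, both $u_j(k)$ and $x_j(k)$ are $\mathcal G_{i,t_{ij}(k)}$-measurable.
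\end{lemma}

\begin{proof}
Reveal the messages one by one in order of time. Given the earlier ones, each message is a function of its sender's $\chi$ alone. Conditioning on it changes only that factor of the conditional law, so the law remains a product. For the second statement, consider the messages from which a chain of deliveries leads to Agent $j$ by time $k$. Those sent by Agent $i$ have time at most $t_{ij}(k)$. The others are determined recursively by these and by $(\chi_l)_{l\ne i}$.
\end{proof}

The second lemma is a case of the interpolation theorem for nest algebras \cite{KMT}. We derive it from Parrott's theorem \cite{Parrott}: if the first block row and first block column of a $2\times2$ operator matrix on Hilbert spaces are contractions, then the remaining block can be chosen so that the whole matrix is a contraction.

\begin{lemma}\label{nest}
Let $0=\mathcal H_{-1}\subset\mathcal H_0\subset\cdots$ and $0=\mathcal H'_{-1}\subset\mathcal H'_0\subset\cdots$ be closed subspaces of Hilbert spaces $\mathcal H$ and $\mathcal H'$. Let $Y:\R^n\to\mathcal H$ and $Y':\R^n\to\mathcal H'$ be linear, with
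\[
\operatorname{dist}(Y'a,\mathcal H'_s)\le\kappa\operatorname{dist}(Ya,\mathcal H_s)
\]
for all $a$ and all $s\ge-1$. Then some linear $T:\mathcal H\to\mathcal H'$ satisfies $\|T\|\le\kappa$, $TY=Y'$, and $T\mathcal H_s\subset\mathcal H'_s$ for all $s$.
\end{lemma}

\begin{proof}
Rescale so that $\kappa=1$. Let $P_s$ and $P'_s$ project onto the orthogonal complements of $\mathcal H_s$ and $\mathcal H'_s$. By hypothesis, $P_sYa\mapsto P'_sY'a$ is a contraction for every $s$. Fix $M$, and extend this map for $s=M$ by zero to a contraction $T_M$ between the complements.

Given $T_s$, prescribe $T_{s-1}$ by
\[
P'_sT_{s-1}=T_sP_s,\qquad T_{s-1}P_{s-1}Y=P'_{s-1}Y'.
\]
These conditions specify a block row and a block column. Both are contractions, and they agree on their common block because $T_sP_sY=P'_sY'$. Parrott's theorem provides a contraction $T_{s-1}$.

The final operator $T=T_{-1}$ satisfies $TY=Y'$ and $P'_sT=T_sP_s$. Hence $T\mathcal H_s\subset\mathcal H'_s$ for $s\le M$. A weak operator cluster point as $M\to\infty$ has all the required properties.
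\end{proof}

We can now prove the main result.

\begin{theorem}\label{th3}
Consider the MAS \eqref{sys} under Assumption~\ref{as}, with any deviation sets and any deterministic link schedule. For every $\epsilon$-DP protocol with square-integrable inputs, there is an $\epsilon$-DP Laplace protocol, with observers of order at most $U$, that has the following property.

For any agent $j$, let $Z$ be any fixed finite linear combination of entries of $X_1,\dots,X_N$ and of $x_j(k)$, $u_j(k)$, $k\ge0$. Let $Z'$ be the same combination under the Laplace protocol. Then
\begin{equation}\label{main}
E|Z'|^2\le\kappa^2E|Z|^2 ,
\end{equation}
with $\kappa$ as in \eqref{const}. In particular, for all $j$ and $k$,
\[
\begin{aligned}
E\|e'_j(k)\|^2&\le\kappa^2E\|e_j(k)\|^2,\\
E\|u'_j(k)\|^2&\le\kappa^2E\|u_j(k)\|^2 .
\end{aligned}
\]
If the given protocol is message-driven, the Laplace protocol can be chosen message-driven, with \eqref{main} valid for combinations of the states and inputs of all agents together. This includes the entries of $x_i(k)-x_j(k)$.
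\end{theorem}

\begin{proof}
For each agent, take the budget of Theorem~\ref{th1} and the observer of Theorem~\ref{th2}. An agent's releases depend only on its own free output and noise, and relaying is post-processing. So the new protocol is $\epsilon$-DP for any choice of inputs. Realize both protocols on one probability space, with the same $X_i$ and $\nu_i$.

\emph{Step 1: comparison of estimation errors.}
Let $M_i(s)=E[X_i\mid\Theta_s]$. By Lemma~\ref{rect}, this also equals $E[X_i\mid\mathcal G_{i,s}]$. By Chebyshev's inequality, $a\T M_i(s)$ satisfies \eqref{acc} whenever $\delta r^2>E|a\T(X_i-M_i(s))|^2$. Take $\xi=W_s^{-1}a$ in \eqref{lower} and use \eqref{dom} to obtain $a\T W_s^{-1}a\le(60\beta nr)^2$. Since $3U^2(60\beta n)^2/\delta\le\kappa^2$, \eqref{upper} gives
\begin{equation}\label{cmp}
E|a\T(X_i-\hat X_i(s))|^2\le\kappa^2E|a\T(X_i-M_i(s))|^2 .
\end{equation}
This also holds for $s=-1$, where both estimates are zero.

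\emph{Step 2: separation of the agents.}
In $L^2$, let $\mathcal H_i$ be the closed span of the entries of $X_i-M_i(s)$, $s\ge-1$, and let $\Pi_i$ be the orthogonal projection onto it. Let $\mathcal H_{i,s}\subset\mathcal H_i$ be spanned by the entries of $M_i(0),\dots,M_i(s)$.

For $l\ne i$ and $t\le s$, the vector $X_l-M_l(t)$ is $\mathcal G_{i,s}$-measurable, so its entries are orthogonal to those of $X_i-M_i(s)$. The case $t\ge s$ is symmetric. Thus $\mathcal H_1,\dots,\mathcal H_N$ are mutually orthogonal.

The space $\mathcal H_i$ is spanned by $\mathcal H_{i,s}$ and the entries of $X_i-M_i(t)$, $t\ge s$. The latter are orthogonal to $L^2(\mathcal G_{i,s})$, which contains $\mathcal H_{i,s}$. Therefore
\begin{equation}\label{caus}
\Pi_iL^2(\mathcal G_{i,s})\subset\mathcal H_{i,s}.
\end{equation}

Let $\mathcal H'_{i,s}$ be the span of the releases of Agent $i$ up to time $s$. Let $\mathcal H'_i$ be the closed span of all its releases and the entries of $X_i$. These spaces are orthogonal for different $i$, by independence. By \eqref{cmp}, Lemma~\ref{nest} applies with $Ya=Y'a=a\T X_i$. It gives $T_i:\mathcal H_i\to\mathcal H'_i$ of norm at most $\kappa$ that fixes the entries of $X_i$ and maps $\mathcal H_{i,s}$ into $\mathcal H'_{i,s}$.

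\emph{Step 3: the new inputs.}
Let $\Lambda_j$ be the orthogonal projection onto the closed span $\mathcal Z_j$ of the entries of $X_j$ and $\nu_j$. For $i\ne j$, this space is orthogonal to both $\mathcal H_i$ and $\mathcal H'_i$. Hence
\[
T^{(j)}=\Lambda_j+\sum_{i\ne j}T_i\Pi_i
\]
has norm at most $\kappa$ and fixes the entries of every $X_i$. Define $u'_j(k)=T^{(j)}u_j(k)$ entrywise.

This input is available to Agent $j$ at time $k$. For $i\ne j$, Lemma~\ref{rect} and \eqref{caus} show that $T_i\Pi_iu_j(k)$ is linear in the releases of Agent $i$ up to time $t_{ij}(k)$. An element of the Gaussian space $\mathcal Z_j$ that is orthogonal to $z_j(0),\dots,z_j(k)$ is independent of these outputs, the seeds and the other agents' data jointly. It is then orthogonal to $u_j(k)$. So $\Lambda_ju_j(k)$ is linear in $z_j(0),\dots,z_j(k)$.

The state $x_j(k)$ is a fixed linear function of $X_j$ and the inputs of Agent $j$. Thus $x'_j(k)=T^{(j)}x_j(k)$ and $Z'=T^{(j)}Z$, which proves \eqref{main}.

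If the protocol is message-driven, $u_j(k)$ is also $\mathcal G_{j,k}$-measurable. We may then use the single operator $T=\sum_iT_i\Pi_i$ for all agents. The new inputs depend only on releases, and $Z'=TZ$ for every combination of states and inputs.
\end{proof}

In general the budget depends on the competing protocol, because accuracy at one time can be traded for accuracy at another. For $\ell^1$ adjacency one budget serves against all protocols.

\begin{corollary}\label{cor}
If every $\D_i$ is the $\ell^1$ ball of radius $m$, then Theorem~\ref{th3} holds with the observers built from $v_l\equiv\epsilon/m$, whatever the given protocol and the network.
\end{corollary}

\begin{proof}
The cost of a budget is $m\sup_lv_l$. The constant budget has cost $\epsilon$ and dominates all budgets of cost at most $\epsilon$. Increasing $v$ preserves \eqref{lower}.
\end{proof}

\begin{remark}[Separation principle]
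Up to the factor $\kappa$, the design splits into three parts: a budget, a local observer that ignores the other agents, and a linear controller. The adjacency relation enters only through the cost of the budget. The order bound concerns the observer; the controller in Theorem~\ref{th3} may have unbounded memory. We make no claim about the computational cost of finding the release table.
\end{remark}

\section{Differentially private consensus with exact convergence}\label{s4}
We now specialize to the agents of \cite{Zong}. Throughout this section, $N\ge2$ agents have the same constant matrices $(A,B,C)$ and the same deviation set. There is no measurement noise, and $(A,B)$ is stabilizable. The graph is fixed, undirected and connected, and each link takes one step. Initial values are arbitrary, so Assumption~\ref{as} is not imposed.

\begin{definition}[Exact average consensus]
A protocol achieves exact average consensus if $E\|e_j(k)\|^2\to0$ for all $j$ and all initial values. A \emph{rate} is a positive nonincreasing sequence $r(k)\to0$ with the doubling property $r(k)\lesssim r(2k)$. It is \emph{attained} if $E\|e_j(k)\|^2\lesssim(1+\sum_i\|X_i\|^2)\,r(k)^2$ for all $j$.
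\end{definition}

For every rate there is a $p$ such that $r(l)\lesssim(k-l+1)^pr(k)$ for $l\le k$. Hence $1/r$ grows at most polynomially and, for $0<\lambda<1$,
\begin{equation}\label{filt}
\lambda^k+\sum_{l=0}^k\lambda^{k-l}r(l)\lesssim r(k).
\end{equation}

\subsection{Consensus}
Group a budget into vectors $v(k)\in\R^q$, and define
\begin{equation}\label{gam}
\gamma_v(k)=\max_{\xi\ne0}\frac{\|A^k\xi\|}{\|\xi\|+\sum_{l=0}^kv(l)\T|CA^l\xi|}.
\end{equation}

\begin{theorem}\label{th4}
In the setting of this section, the following are equivalent.
\begin{enumerate}
\item[(i)] For some $\epsilon>0$, an $\epsilon$-DP protocol makes all $e_j(k)$ tend to zero in probability for all initial values.
\item[(ii)] Some budget of finite cost has $\gamma_v(k)\to0$.
\item[(iii)] For every $\epsilon>0$, a message-driven $\epsilon$-DP Laplace protocol achieves exact average consensus.
\end{enumerate}
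For any $\epsilon>0$, a rate $r$ is attained by an $\epsilon$-DP protocol if and only if $\gamma_v\lesssim r$ for some budget of finite cost. It is then attained by a message-driven $\epsilon$-DP Laplace protocol.
\end{theorem}

\begin{proof}
Clearly (iii) implies (i). Assume (i), and draw the $X_i$ independently from $\mathcal N(0,I)$. By dominated convergence, there are $r_k\to0$ with $r_k>0$ and $\mathbb P\{N\|e_2(k)\|>r_k\}\le\delta$. The vector
\[
Nx_2(k)-\sum_{l\ne1}A^kX_l=A^kX_1+Ne_2(k)
\]
is $\mathcal G_{1,k}$-measurable. Resample $(\chi_l)_{l\ne1}$ from its conditional law given $\Theta_k$. By Lemma~\ref{rect}, this gives a randomized estimator of $A^kX_1$ from the transcript alone, with the same error distribution. Apply Theorem~\ref{th1} with $a=(A^k)\T b$ for all unit vectors $b$. We obtain $\gamma_v(k)\le10\beta r_k$, which proves (ii). If the rate $r$ is attained, Chebyshev's inequality allows $r_k\lesssim r(k)$.

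Assume (ii). Scaling $v$ to have cost at most $\epsilon$ changes $\gamma_v$ by at most a constant factor. Run the observer of Theorem~\ref{th2} with $\Sigma=I$. By \eqref{dom}, $\|A^k\xi\|\le6n\gamma_v(k)\|\xi\|_{W_k}$. For fixed $X_i$, \eqref{errid} gives $E\|\hat X_i(k)-X_i\|_{W_k}^2\le\|X_i\|^2+2nU^2$. Therefore
\begin{equation}\label{obs}
E\|A^k(\hat X_i(k)-X_i)\|^2\lesssim(1+\|X_i\|^2)\gamma_v(k)^2 .
\end{equation}
Let $\ell$ be the diameter of the graph. At time $k$, each agent knows all $\hat X_i(k-\ell)$, taken to be zero for $k<\ell$. Choose $K$ with $\rho(A-BK)<1$, and set $u_j(k)=-K\hat e_j(k)$, where
\[
\hat e_j(k)=f_j(k)+A^k\Bigl(\hat X_j(k-\ell)-\frac1N\sum_i\hat X_i(k-\ell)\Bigr).
\]
This protocol is message-driven, and
\[
e_j(k+1)=(A-BK)e_j(k)+BK(e_j(k)-\hat e_j(k)).
\]
By \eqref{obs}, for $k\ge\ell$ the last term has mean square at most a constant times $(1+\sum_i\|X_i\|^2)\gamma_v(k-\ell)^2$. This proves (iii), and \eqref{filt} gives the statement on rates.
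\end{proof}

\subsection{Envelopes and convergence rates}
If $\rho(A)<1$, silent agents with zero inputs achieve exact average consensus. Otherwise there are three cases.
\begin{enumerate}
\item[(N)] Neutrally stable: $\rho(A)=1$, and all eigenvalues on the unit circle are semisimple.
\item[(P)] Polynomially unstable: $\rho(A)=1$, and some eigenvalue on the unit circle is not semisimple.
\item[(E)] Exponentially unstable: $\rho(A)>1$.
\end{enumerate}
With the convention $1/r(-1)=0$, put
\[
\psi_r(k)=\begin{cases}
1/r(k)-1/r(k-1)&\text{in case (N)},\\
1/((k+1)r(k))&\text{in case (P)},\\
1/r(k)&\text{in case (E)}.
\end{cases}
\]

\begin{theorem}\label{th5}
In the setting of this section, let $(A,C)$ be detectable and $\epsilon>0$. Let the deviation set be $\D_h$, with $h$ positive and nonincreasing.
\begin{enumerate}
\item[(i)] A rate $r$ is attained by an $\epsilon$-DP protocol if and only if $\sum_kh(k)\psi_r(k)<\infty$.
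\item[(ii)] An $\epsilon$-DP protocol achieving exact average consensus exists if and only if
\begin{equation}\label{thr}
\begin{cases}
h(k)\to0&\text{in case (N)},\\
\sum_kh(k)/(k+1)<\infty&\text{in case (P)},\\
\sum_kh(k)<\infty&\text{in case (E)}.
\end{cases}
\end{equation}
\item[(iii)] In cases (N) and (P), statement (ii) remains true when privacy is required for every onset $k_0\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The cost of a budget is $m\sum_kh(k)\|v(k)\|_\infty$. We may therefore take all entries of $v(k)$ equal and regard $v(k)$ as a scalar. We apply Theorem~\ref{th4} throughout.

\emph{Step 1: necessity.}
Let $\mu(k)$ be $1$, $k+1$ or $\rho(A)^k$ in the three cases. There is a complex vector $\xi$ with $\|A^k\xi\|\asymp\mu(k)$: an eigenvector in cases (N) and (E), and a generalized eigenvector of rank two in case (P).

Suppose that $v$ has finite cost and $\gamma_v\lesssim r$, where $r$ is positive and nonincreasing. We may assume $v(0)\ge1$. Applying \eqref{gam} to the real and imaginary parts of $\xi$ gives
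\[
\frac{\mu(k)}{r(k)}\lesssim\sum_{l=0}^k\mu(l)v(l).
\]
Since $h/\mu$ is nonincreasing, summation by parts yields
\[
\sum_{k\ge1}\frac{h(k)}{\mu(k)}\Bigl(\frac{\mu(k)}{r(k)}-\frac{\mu(k-1)}{r(k-1)}\Bigr)\lesssim\sum_kh(k)v(k)<\infty .
\]
The summand is at least $h(k)\psi_r(k)$ in cases (N) and (P), and at least $(1-1/\rho(A))h(k)\psi_r(k)$ in case (E). This proves necessity in (i).

The doubling property was not used, so for (ii) we may take $r(k)=\sup_{l\ge k}\gamma_v(l)$. In case (N), $\sum_k\psi_r(k)=\infty$ forces $h(k)\to0$. In the other cases, \eqref{thr} follows from $r(k)\le r(0)$. Necessity in (iii) follows by taking $k_0=0$.

\emph{Step 2: sufficiency in (i).}
Write $\psi=\psi_r$, and let $\lambda\in(0,1)$ be sufficiently close to one. In case (E), choose $L$ with $\rho(A-LC)<1$ and use
\[
A^k=(A-LC)^k+\sum_{l<k}(A-LC)^{k-1-l}LCA^l .
\]
For $v=\psi$, this gives $\gamma_v(k)\lesssim\lambda^k+\max_{l\le k}\lambda^{k-l}r(l)\lesssim r(k)$.

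In cases (N) and (P), put $v(l)=\sum_{s=0}^{n-1}\psi(l-s)$, where $\psi$ vanishes at negative times. Its cost is finite because $h$ is nonincreasing. Let $\xi_c$ be the spectral component of $\xi$ for the eigenvalues on the unit circle. On that subspace $(A,C)$ is observable, and the other component decays. Hence
\[
\|A^l\xi_c\|\lesssim\lambda^l\|\xi\|+\sum_{s=0}^{n-1}\|CA^{l+s}\xi\|_1 .
\]
Multiply by $\psi(l)$, which grows at most polynomially, and sum:
\begin{equation}\label{cen}
\sum_{l\le k-n}\psi(l)\|A^l\xi_c\|\lesssim\|\xi\|+\sum_{l\le k}v(l)\|CA^l\xi\|_1 .
\end{equation}
In case (N), $\|A^l\xi_c\|\asymp\|A^k\xi_c\|$. So for $k\ge n$ the left side is of order $\|A^k\xi_c\|/r(k-n)$.

In case (P), each Jordan coordinate of $A^l\xi_c$ has modulus $|p(l)|$ for a polynomial $p$ of degree less than $n$. For every integer $s$,
\[
p(k)=\sum_{i=1}^n(-1)^{i-1}\binom nip(k-is).
\]
Averaging over $n\le s\le k/(2n)$ gives, for $k\ge4n^2$,
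\[
\|A^k\xi_c\|\lesssim\frac1k\sum_{k/2\le l\le k-n}\|A^l\xi_c\| .
\]
On this range of $l$ we have $1/k\lesssim r(k)\psi(l)$.

In both cases, for large $k$, $\|A^k\xi_c\|$ is at most a constant times $r(k)$ times the right side of \eqref{cen}. Adding the stable component gives $\gamma_v(k)\lesssim r(k)+\lambda^k\lesssim r(k)$.

\emph{Step 3: sufficiency in (ii) and (iii).}
For integers $T_i\ge2^i$, define
\[
\frac1{r(k)}=\sum_{i\ge1}\min\Bigl\{1,\frac{k+1}{T_i}\Bigr\}.
\]
Then $r$ is a rate. Under \eqref{thr}, the contribution of the $i$th term to $\sum_kh(k)\psi_r(k)$ tends to zero as $T_i\to\infty$. In case (N) it is the mean of $h(0),\dots,h(T_i-1)$, and in the other cases dominated convergence applies. Choose $T_i$ so that this contribution is at most $2^{-i}$. Then (i) gives (ii).

In cases (N) and (P), this $\psi_r$ is nonincreasing. The budget $\bar v(l)=n\psi_r(\max\{l-n,0\})$ is nonincreasing, has finite cost, and dominates the budget of Step 2. A deviation with any onset $k_0$ satisfies
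\[
\sum_l\bar v(l)\|d(l)\|_1\le m\sum_l\bar v(k_0+l)h(l)\le m\sum_l\bar v(l)h(l).
\]
After scaling $\bar v$, \eqref{loss} gives $\epsilon$-differential privacy for all onsets, which proves (iii).
\end{proof}

\begin{remark}
For a nonzero observer gain $L$, the conditions of \cite[Theorem 4]{Zong} require noise scales with $\sum_kb(k)<\infty$ and $\sum_kh(k-1)/b(k)<\infty$. By the Cauchy--Schwarz inequality, they force $\sum_k\sqrt{h(k)}<\infty$. Each condition in \eqref{thr} is weaker, and by Remark~\ref{conv} our protocols are private under the convention of \cite{Zong} as well. The guarantee in \cite{Zong} should be read with $k_0=0$. A change $d$ at time $k_0$ shifts the next estimate by $Ld$, which costs $\|Ld\|_1/b(k_0+1)$, and this is unbounded in $k_0$.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{th4} shows that exact average consensus eventually reveals each agent's free motion $A^kX_i$. What stays hidden is any deviation in $\D$ from that motion. For $A=B=C=1$ and constant $h$, the set $\D_h$ contains changes of the initial state. Theorem~\ref{th5} then gives impossibility, in agreement with \cite{Nozari}. Theorem~\ref{th3} still applies to the nonzero errors in that case.
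\end{remark}

\section{Examples}\label{s5}
The following examples are worked out analytically.

Example 1 (Double integrators): Let
\[
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix}.
\]
This is case (P). For $h(k)=\ln^{-p}(k+2)$ with $p>0$, private exact average consensus is possible exactly when $p>1$, even if the deviation may begin at any time. For single integrators every $p>0$ is allowed. For $h(k)=(k+1)^{-\alpha}$ with $\alpha>0$ and onset zero, a rate of order $k^{-\alpha}\ln^pk$ is attainable exactly when $p>1$.

Example 2 (Unstable agents): The agents simulated in \cite{Zong} have $A=\operatorname{diag}\{1.2,0.5\}$, $B=I_2$ and $C=[1\ \ 0]$. This is case (E). For $h(k)=(k+1)^{-\alpha}$ with onset zero, private exact average consensus is possible exactly when $\alpha>1$, whereas the conditions of \cite{Zong} need $\alpha>2$. For $\alpha>1$, a rate of order $k^{1-\alpha}\ln^pk$ is attainable exactly when $p>1$. No adaptive, correlated or event-triggered mechanism changes either threshold.

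\section{Concluding remarks}\label{s6}
For linear Gaussian agents without process noise and under solid convex adjacency, an arbitrary causal private protocol can outperform linear observers with Laplace noise only by a factor depending on $n$ and $\epsilon$. For identical noise-free agents, this reduces private exact average consensus to an observability condition, which we solved for nonincreasing envelopes.

The best dependence of $\kappa$ on $n$ is open. Theorem~\ref{th3} also does not cover nonconvex adjacency, random link schedules or $(\epsilon,\delta)$-differential privacy. With process noise the unknown is no longer finite-dimensional, so the potential argument of Theorem~\ref{th2} does not apply. We do not know whether a comparison independent of the horizon holds in that case.

\begin{thebibliography}{99}
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, and A. Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. TCC}, 2006.
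\bibitem{Zong} X. Zong, M.-Y. Wang, J. Wang, and J.-F. Zhang, ``Observer-based differentially private consensus for linear multi-agent systems,'' arXiv:2512.16736, 2025.
\bibitem{HMD} Z. Huang, S. Mitra, and G. Dullerud, ``Differentially private iterative synchronous consensus,'' in \emph{Proc. ACM WPES}, 2012.
\bibitem{Nozari} E. Nozari, P. Tallapragada, and J. Cort\'es, ``Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design,'' \emph{Automatica}, vol. 81, 2017.
\bibitem{WKZ} J. Wang, J. Ke, and J.-F. Zhang, ``Differentially private bipartite consensus over signed networks with time-varying noises,'' arXiv:2212.11479, 2022.
\bibitem{YWang} Y. Wang, ``A robust dynamic average consensus algorithm that ensures both differential privacy and accurate convergence,'' in \emph{Proc. IEEE CDC}, 2023.
\bibitem{Delay} M.-Y. Wang, X. Zong, J. Wang, and J.-F. Zhang, ``Differential privacy of initial histories in multi-agent consensus with communication delays,'' arXiv:2606.15135, 2026.
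\bibitem{LeNyPappas} J. Le Ny and G. J. Pappas, ``Differentially private filtering,'' \emph{IEEE Trans. Autom. Control}, vol. 59, 2014.
\bibitem{LeNy} J. Le Ny, ``Differentially private nonlinear observer design using contraction analysis,'' \emph{Int. J. Robust Nonlinear Control}, vol. 30, 2020.
\bibitem{Entropy} Y. Wang, Z. Huang, S. Mitra, and G. E. Dullerud, ``Entropy-minimizing mechanism for differential privacy of discrete-time linear feedback systems,'' in \emph{Proc. IEEE CDC}, 2014.
\bibitem{KHP} F. Koufogiannis, S. Han, and G. J. Pappas, ``Optimality of the Laplace mechanism in differential privacy,'' arXiv:1504.00065, 2015.
\bibitem{FMM} N. Fernandes, A. McIver, and C. Morgan, ``The Laplace mechanism has optimal utility for differential privacy over continuous queries,'' arXiv:2105.07176, 2021.
\bibitem{HT} M. Hardt and K. Talwar, ``On the geometry of differential privacy,'' in \emph{Proc. ACM STOC}, 2010.
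\bibitem{CMC} S. Chaudhuri, K. Miagkov, and T. A. Courtade, ``Mean estimation under heterogeneous privacy demands,'' arXiv:2310.13137, 2023.
\bibitem{DNPR} C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, ``Differential privacy under continual observation,'' in \emph{Proc. ACM STOC}, 2010.
\bibitem{CSS} T.-H. H. Chan, E. Shi, and D. Song, ``Private and continual release of statistics,'' \emph{ACM Trans. Inf. Syst. Secur.}, vol. 14, 2011.
\bibitem{HL} C. Harrison and E. Leeman, ``Tight lower bounds for differentially private continual counting,'' arXiv:2609.17650, 2026.
\bibitem{GL} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol. 1, 1995.
\bibitem{CWZ} T. T. Cai, Y. Wang, and L. Zhang, ``Score attack: A lower bound technique for optimal differentially private learning,'' arXiv:2303.07152, 2023.
\bibitem{AK} B. Awerbuch and R. Kleinberg, ``Online linear optimization and adaptive routing,'' \emph{J. Comput. Syst. Sci.}, vol. 74, 2008.
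\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Proc. NIPS}, 2011.
\bibitem{KN} E. Kushilevitz and N. Nisan, \emph{Communication Complexity}. Cambridge Univ. Press, 1997.
\bibitem{KMT} E. G. Katsoulis, R. L. Moore, and T. T. Trent, ``Interpolation in nest algebras and applications to operator corona theorems,'' \emph{J. Operator Theory}, vol. 29, 1993.
\bibitem{Parrott} S. Parrott, ``On a quotient norm and the Sz.-Nagy--Foia\c{s} lifting theorem,'' \emph{J. Funct. Anal.}, vol. 30, 1978.
\end{thebibliography}

\end{document}
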